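# The largest conical dimension of N neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conical dimension of Yang, Michea and Zha is the least dimension of a subspace that makes an angle of at most π/4 with every neighbor vector of a sample point. We determine how large it can be with a given number of neighbors. For N ≥ C₀d vectors in ℝ^d, with C₀ an absolute constant, the maximum is

$$\frac d2+\Theta\Big(\min\Big\{d,\ \sqrt{d\log(1+N/d^2)}\Big\}\Big).$$

Thus O(d) neighbors, however they are placed in ℝ^d, give at most d/2 + O(1). Random subspaces and semidefinite rank reduction leave an error of order at least √d. We prove the corresponding result for every fixed cone angle. We also find the order of the second term in the largest Kolmogorov k-width of N ≥ C₀d unit vectors, when k/d is bounded away from 0 and 1. On curved manifolds we obtain an upper bound with the best possible leading coefficient.

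## 1 Introduction

Most methods of manifold learning take the dimension of the manifold as an input, and this dimension is often estimated from the neighbors of a sample point. Local estimators use the spectrum of a covariance matrix [2], the distances to the neighbors [3], or the angles between them [4]. Yang, Michea and Zha [1] proposed the *conical dimension*, the least dimension of a subspace whose cone of half-angle π/4 contains all the neighbors. Their main proposition identifies it with the dimension d of the manifold when the neighborhoods are small and the sample is dense. Their density condition calls for exponentially many neighbors in d, so it is natural to ask how much of the dimension can be seen with N well-placed neighbors.

This is an extremal question about Kolmogorov widths, or outer radii, of finite sets. Such quantities have been studied for special configurations, including orthonormal bases [5] and regular simplices [6]. For general sets they can be approximated within a factor O(√log N) [7].

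Two established methods bound the conical dimension of N arbitrary vectors in ℝ^d. A random subspace and a union bound give d/2 + O(√(d log N)), by the estimates in [8]. The rank bound of Tantipongpipat, Samadi, Singh, Morgenstern and Vempala [10, Theorem 1.8], which extends that of Pataki [9], gives d/2 + O(√N). For N ≥ d, both errors have order at least √d. Recently Jain [11] used discrepancy methods to improve on the union bound in halving the rank of a positive semidefinite matrix, and derived the sharp Johnson–Lindenstrauss bound. His matrix need not be a multiple of an orthogonal projection, so it does not supply a cone.

In this article we show that the correct order of the error is

$$\theta=\theta(d,N)=\sqrt{d\log(1+N/d^2)},$$

from N = C₀d until θ reaches d. Below N = d² this has order √(N/d), and it is bounded when N = O(d). An error this small cannot come from a projection that nearly preserves all lengths up to scale (Remark 3.1).

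The upper bound is an analogue, for subspaces, of Spencer's discrepancy theorem [12]. We borrow the use of a barrier, the removal of heavily weighted constraints, and a trace estimate from the proofs of that theorem by Pesenti and Vladu [13] and by Bansal, Laddha and Vempala [14]. The additional idea is to rotate eigenvectors with fractional eigenvalues against a fixed proportion of all the eigenvectors. With ℓ fractional eigenvalues this gives about ℓd directions of motion, where the extreme point argument of [9, 10] has about ℓ². The matching examples use Kashin's theorem [15] and ε-nets [16, 17].

Section 2 states the main theorem and draws its consequences for manifolds. Section 3 proves the upper bound, and Section 4 constructs the examples. Section 5 contains concluding remarks.

## 2 Conical dimension with N neighbors

**2.1 Notations and Definitions.** Projections are always orthogonal. For matrices, ⟨X,Y⟩ = tr(XᵀY), ‖X‖_F is the associated norm, and ‖X‖ is the operator norm. Logarithms are natural.

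DEFINITION 2.1. *Let U be a finite set of unit vectors and 0 < p < 1. Then cdim_p(U) is the least rank of a projection P such that uᵀPu ≥ p for all u ∈ U. We write F_p(d,N) for the maximum of cdim_p(U) over all sets U of at most N unit vectors in ℝ^d.*

Here p is the squared cosine of the half-angle of the cone. The conical dimension cdim(x) of [1, Definition 2.1] is cdim_{1/2}(U), where U consists of the directions from x to its neighbors.

Enlarging the ambient space does not change cdim_p. Indeed, suppose U lies in a subspace E, and let V′ be the projection of a subspace V onto E. For u ∈ U and a unit vector y ∈ V we have ⟨u,y⟩ = ⟨u,P_E y⟩ ≤ |P_{V′}u|, so V′ serves as well as V.

**2.2 The main theorem.**

THEOREM 2.1. *There is an absolute constant C₀, and for each p ∈ (0,1) there are constants c_p, C_p > 0, such that*

*(a) F_p(d,N) ≤ pd + C_p θ(d,N) for all d, N ≥ 1;*

*(b) F_p(d,N) ≥ pd + c_p min{θ(d,N), d} whenever N ≥ C₀d.*

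Since F_p(d,N) ≤ d, the two bounds determine the order of F_p(d,N) − pd for all N ≥ C₀d.

The theorem can also be read as a bound on the number of neighbors. For 1 ≤ s ≤ c_p d, the least N with F_p(d,N) ≥ pd + s is

$$d^2\big(e^{\Theta(s^2/d)}-1\big),$$

with constants depending on p. If also s ≤ √d, this is Θ(ds²).

**2.3 Curved manifolds.** Every finite set of directions in ℝ^d occurs at the center of a flat d-dimensional ball, so Theorem 2.1 with p = 1/2 settles the flat case.

Now let 𝓜 be a d-dimensional submanifold of Euclidean space. Following [1], its *radius* at x is the largest R such that every ball of radius less than R tangent to 𝓜 at x meets 𝓜 only at x. It is shown in [1] that cdim(x) ≤ d when the neighbors lie within distance √2R. For smaller neighborhoods we obtain the following.

PROPOSITION 2.1. *Let 𝓜 have radius R at x, and let x have N neighbors in 𝓜, all within distance r, where 0 < r < √2R. Put p = (2 − r²/(2R²))⁻¹. Then*

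$$cdim(x)\le pd+C_p\,\theta(d,N).$$

*For each d, each finite R and each such r, there is an example with N = 2d and cdim(x) ≥ pd.*

*Proof.* Let y be a neighbor, u = (y−x)/|y−x|, and n a unit normal at x. The point y is outside the open ball of radius R centered at x + Rn. Hence ⟨u,n⟩ ≤ r/(2R), and the tangential part of u has squared length at least 1 − r²/(4R²) = 1/(2p).

Apply Theorem 2.1(a) to the normalized tangential parts. The resulting subspace of the tangent space retains at least half the squared length of each u. This proves the bound.

For the example, let e₁,…,e_d, f₁,…,f_d be orthonormal. Take x = 0 on the torus of points

$$y=R\sum_i\big(\sin\alpha_i\,e_i+(1-\cos\alpha_i)f_i\big).$$

We have |y|² = 2R Σ⟨y,f_i⟩, and all terms are nonnegative. So the normal part of y has length at most |y|²/(2R), with equality on each coordinate circle. The radius at x is therefore R.

On each coordinate circle choose the two points at distance r from x. Their directions are ±a e_i + b f_i, where a² = 1/(2p) > 1/2 and b² = 1 − a². The average of uuᵀ over these 2d directions has operator norm a²/d. A projection of rank k with uᵀPu ≥ 1/2 for all of them thus satisfies ka²/d ≥ 1/2, that is, k ≥ pd. ∎

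REMARK 2.1. Fix r/R < √2 and let d grow. With e^{o(d)} neighbors, the conical dimension is at most (p + o(1))d, and p < 1. So no placement of subexponentially many neighbors recovers d. The coefficient p tends to 1/2 as r/R tends to 0.

## 3 Finding a cone

Part (a) of Theorem 2.1 follows from a statement about projections of prescribed rank.

PROPOSITION 3.1. *For each δ ∈ (0,1/2] there is a constant C(δ) with the following property. If k is an integer with δd ≤ k ≤ (1−δ)d, and u₁,…,u_N are unit vectors in ℝ^d, then some projection P of rank k satisfies*

$$u_i^TPu_i\ \ge\ \frac kd-C(\delta)\frac{\theta}{d}\qquad(1\le i\le N).$$

We minimize a potential over the convex hull of the projections of rank k, and show that a minimizer is itself a projection. Put

$$\tau=\frac kd,\qquad h=\tau(1-\tau)d,\qquad \beta=\frac\delta9,\qquad L=200\beta^{-3/2},\qquad K=\frac{24L}{\delta}.$$

Note that δd/2 ≤ h ≤ d. We take C(δ) = 4L + K + K√(2/β). This exceeds 128/β, so the proposition is trivial unless

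$$\theta\le\beta d/128,\tag{1}$$

which we assume during its proof.

**3.1 The potential.** For s > 0 define

$$\varphi(s)=\frac{L^2\theta}{d^2}\big(\coth(\theta s)-1\big),\qquad w(s)=-\varphi'(s)=\frac{L^2\theta^2}{d^2\sinh^2(\theta s)},$$

and put φ(s) = +∞ for s ≤ 0. The function s·w(s) is decreasing. Direct calculation gives

$$\varphi(s)=w(s)\frac{1-e^{-2\theta s}}{2\theta}\le s\,w(s),\qquad 
\varphi''=2w\sqrt{\theta^2+\frac{d^2w}{L^2}}\le2w\Big(\theta+\frac{d\sqrt w}{L}\Big).\tag{2}$$

Define s₀ by w(s₀) = d/N. With y = N/d², we have sinh(θs₀) = L√(y log(1+y)) ≤ Ly. Since e^t ≤ 1 + 2 sinh t for t ≥ 0, it follows that θs₀ ≤ log(1+2Ly) ≤ 2L log(1+y). Thus

$$ds_0\le2L\theta.\tag{3}$$

Let 𝓕 be the set of symmetric matrices X with 0 ⪯ X ⪯ I and tr X = k. For X ∈ 𝓕 and a projection P of rank k, the number k − ⟨P,X⟩ is nonnegative, and it vanishes only if X = P. We penalize it by the concave function

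$$g(v)=K\Big(\frac{\theta v}{d}+\sqrt{\min\{v,v_*\}}\Big),\qquad v_*=\frac N{\beta d}.$$

For such X and P, and for z ≥ 0, set

$$\Phi(X,P,z)=dz+\sum_{i=1}^N\varphi(u_i^TXu_i-\tau+z)+g\big(k-\langle P,X\rangle\big).$$

By (2), (3) and the inequality min{d, N/d} ≤ 2θ²,

$$\Phi(\tau I,P,s_0)=ds_0+N\varphi(s_0)+g(h)\le2ds_0+g(h)\le C(\delta)\theta.$$

The function Φ is lower semicontinuous and at least dz, so it attains its minimum. Fix a minimizer (X,P,z), and write

$$s_i=u_i^TXu_i-\tau+z,\qquad v=k-\langle P,X\rangle.$$

Then every s_i is positive and z ≤ C(δ)θ/d. If v = 0, then X = P and Proposition 3.1 follows. We assume v > 0 and derive a contradiction.

**3.2 Conditions at a minimizer.** Let η be the left derivative of g at v. Then

$$\eta\ge\frac{K\theta}d,\qquad\text{and}\qquad \eta=\frac{K\theta}d+\frac K{2\sqrt v}\quad\text{if }v\le v_*.\tag{4}$$

Replace g in Φ by its supporting line of slope η at v, and call the result Ψ. By concavity Ψ ≥ Φ, with equality at (X,P,z). So this triple also minimizes Ψ. Put

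$$w_i=w(s_i),\qquad W=\sum_iw_iu_iu_i^T.$$

Increasing z cannot decrease Ψ, and hence

$$\operatorname{tr}W=\sum_iw_i\le d.\tag{5}$$

LEMMA 3.1. *The matrices X, P and W are diagonal in a common orthonormal basis. Let λ_j and ω_j be the diagonal entries of X and W. Let A be the set of the k indices where P has entry 1, and let B be its complement. Then λ_a > λ_b for a ∈ A and b ∈ B. Moreover, there are numbers ν and μ_j ≥ 0 such that*

$$\omega_a=\nu-\eta+\mu_a\quad(a\in A),\qquad\omega_b=\nu-\mu_b\quad(b\in B),$$

*and μ_j = 0 whenever 0 < λ_j < 1.*

*Proof.* Minimality in P says that P maximizes ⟨P,X⟩. Its range is therefore spanned by eigenvectors for the k largest eigenvalues of X.

The first-order condition in X says that X maximizes ⟨G,·⟩ on 𝓕, where G = W + ηP. Let ν be the k-th largest eigenvalue of G. The maximum of ⟨G − νI,·⟩ on 𝓕 is the sum of the positive eigenvalues of G − νI. To attain it, X must be the identity on the eigenspaces of G above ν and zero on those below ν. So X commutes with G, and G acts as νI on every eigenspace of X whose eigenvalue is in (0,1).

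Suppose the k-th and (k+1)-st largest eigenvalues of X coincide. Their common value is in (0,1), because tr X = k. Let E be its eigenspace. There is then another maximizer P′ ≠ P that agrees with P on E^⊥, and (X,P′,z) also minimizes Ψ. By the preceding paragraph, both W + ηP and W + ηP′ act as scalars on E. Hence so does P − P′. This matrix has trace zero and vanishes on E^⊥, so P = P′, a contradiction.

Thus P is a spectral projection of X. Since X commutes with G and P, it commutes with W, and the three matrices X, P, W can be diagonalized together. Finally, λ_a > 0 for a ∈ A gives ω_a + η ≥ ν, and λ_b < 1 for b ∈ B gives ω_b ≤ ν. Equality holds at every index with 0 < λ_j < 1. ∎

From now on we use this basis, and u_{ij} denotes the j-th coordinate of u_i.

LEMMA 3.2. *For every real array (Z_{ab}) indexed by A × B,*

$$2\sum_i\varphi''(s_i)\Big(\sum_{a,b}Z_{ab}u_{ia}u_{ib}\Big)^2\ \ge\ \sum_{a,b}\frac{\eta-\mu_a-\mu_b}{\lambda_a-\lambda_b}\,Z_{ab}^2 .$$

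*Proof.* Let Ω be skew-symmetric, with Ω_{ab} = Z_{ab}/(λ_b − λ_a) on A × B and zero entries on A × A and B × B. The commutator Y = [Ω,X] is symmetric, has Y_{ab} = Z_{ab}, and vanishes on the two diagonal blocks.

Conjugate both X and P by e^{tΩ}. This preserves ⟨P,X⟩, so the second derivative of Φ at t = 0 is

$$\sum_i\varphi''(s_i)(u_i^TYu_i)^2-\langle W,[\Omega,Y]\rangle .$$

It is nonnegative by minimality. Now substitute

$$u_i^TYu_i=2\sum_{a,b}Z_{ab}u_{ia}u_{ib},\qquad \langle W,[\Omega,Y]\rangle=2\sum_{a,b}\frac{\omega_b-\omega_a}{\lambda_a-\lambda_b}Z_{ab}^2,$$

and use ω_b − ω_a = η − μ_a − μ_b. ∎

**3.3 Many useful rotations.** We next find a large rectangle in A × B on which the coefficients in Lemma 3.2 are positive. This comes from comparing X with the center τI of 𝓕.

LEMMA 3.3. *There are index sets S and T, one contained in A and the other in B, such that*

*(1) |S| ≥ v, and each j ∈ S has μ_j = 0 and ω_j ≤ η + 1/δ;*

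*(2) |T| ≥ βd, and each j ∈ T has μ_j ≤ 3η/4.*

*Proof.* If s_i ≤ s₀, then w_i s_i ≤ w_i s₀. Otherwise w_i s_i ≤ s₀w(s₀) = s₀d/N. By (3), (4), (5) and the choice of K,

$$\langle W,X-\tau I\rangle=\sum_iw_i(s_i-z)\le2ds_0\le4L\theta\le\frac{\eta h}3.$$

Let μ̄_A and μ̄_B be the averages of μ_j over A and over B. By Lemma 3.1, μ_a ≠ 0 forces λ_a = 1, and μ_b ≠ 0 forces λ_b = 0. Also Σ_j(λ_j − τ) = 0 and (1−τ)k = τ(d−k) = h. Therefore

$$\langle W,X-\tau I\rangle=\sum_j(\omega_j-\nu)(\lambda_j-\tau)=-\eta(h-v)+h(\bar\mu_A+\bar\mu_B).$$

The two displays give μ̄_A + μ̄_B ≤ 4η/3. So on one of the sets A and B the average is at most 2η/3. By Markov's inequality, at least one ninth of its indices have μ_j ≤ 3η/4. Let T consist of these indices. Then |T| ≥ δd/9 = βd.

Let S consist of the indices of the other set with 0 < λ_j < 1. We have

$$v=\sum_{a\in A}(1-\lambda_a)=\sum_{b\in B}\lambda_b.$$

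In each sum only indices with 0 < λ_j < 1 contribute, and each contributes at most 1. Hence |S| ≥ v. For j ∈ S we have μ_j = 0 and, by (5),

$$\omega_j\le\nu\le\eta+\min_{a\in A}\omega_a\le\eta+d/k\le\eta+1/\delta.\qquad∎$$

*Proof of Proposition 3.1.* Put ℓ = |S| ≥ 1 and D = |S||T| ≥ βℓd. For Z ∈ ℝ^{S×T}, define

$$f_i(Z)=\sum_{j\in S,\ j'\in T}Z_{jj'}u_{ij}u_{ij'}.$$

Since 0 < λ_a − λ_b ≤ 1, Lemmas 3.2 and 3.3 give

$$\sum_i\varphi''(s_i)f_i(Z)^2\ge\frac\eta8\|Z\|_F^2.\tag{6}$$

In particular, the N linear forms f_i have no common nonzero root, so D ≤ N. Thus v ≤ ℓ ≤ v_*, and (4) yields

$$\eta\ge\frac{K\theta}d+\frac K{2\sqrt\ell}.\tag{7}$$

Call i *heavy* if w_i > 2d/D. By (5), fewer than D/2 indices are heavy. For every other i we have w_i ≤ 2/(βℓ), so (2) and the choice of L give

$$\varphi''(s_i)\le2w_i\Big(\theta+\frac{\beta d}{128\sqrt\ell}\Big).$$

The common kernel of the heavy forms has dimension at least D/2. Sum (6) over an orthonormal basis of this kernel. The squared norm of f_i is at most Σ_{j∈S}u_{ij}², and Σ_i w_i u_{ij}² = ω_j. Bessel's inequality therefore gives

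$$\frac{\eta\beta\ell d}{16}\le2\Big(\theta+\frac{\beta d}{128\sqrt\ell}\Big)\sum_{j\in S}\omega_j
\le2\Big(\theta+\frac{\beta d}{128\sqrt\ell}\Big)\,\ell\Big(\eta+\frac1\delta\Big).$$

That is, η ≤ ε(η + 1/δ), where ε = 32θ/(βd) + 1/(4√ℓ). By (1), ε ≤ 1/2. Hence

$$\eta\le\frac{2\varepsilon}\delta=\frac{64\,\theta}{\beta\delta d}+\frac1{2\delta\sqrt\ell}.$$

This contradicts (7), because K > 64/(βδ) > 1/δ. So v = 0, as required. ∎

*Proof of Theorem 2.1(a).* If N ≤ pd, take the span of the vectors. Otherwise θ² ≥ d log(1+p/d) ≥ p log 2, so additive constants can be absorbed into C_pθ.

Put δ = min{p, (1−p)/2} and k = ⌈pd + C(δ)θ⌉. If k ≤ (1−δ)d, Proposition 3.1 gives F_p(d,N) ≤ k. If not, then k > (1+p)d/2, and

$$F_p(d,N)\le d\le pd+2\big(C(\delta)\theta+1\big).\qquad∎$$

REMARK 3.1. Proposition 3.1 has no two-sided version. Consider the 2d − 1 vectors e₁ and (e₁ ± e_j)/√2, 2 ≤ j ≤ d. If |uᵀPu − 1/2| ≤ ε for all of them, then |P_{1j}| ≤ ε for j ≥ 2. Therefore

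$$\tfrac14-\varepsilon^2\le P_{11}(1-P_{11})=\sum_{j\ge2}P_{1j}^2\le(d-1)\varepsilon^2,$$

and ε ≥ 1/(2√d). The one-sided error for the same vectors is O(1/d).

## 4 Extremal neighborhoods

A projection P is admissible in Definition 2.1 exactly when the quadratic form of P − pI is nonnegative on U. We construct sets on which nonnegativity forces a large trace.

PROPOSITION 4.1. *There are absolute constants c₀, C₀ > 0 such that, for N ≥ C₀d, some set U of at most N unit vectors in ℝ^d has the following property. Let 0 < δ ≤ 1, and let H be a symmetric matrix whose eigenvalues have absolute values in [δ,1]. If uᵀHu ≥ 0 for all u ∈ U, then*

$$\operatorname{tr}H\ge c_0\delta^2\min\{\theta,d\}.$$

Theorem 2.1(b) follows by taking H = P − pI and δ = min{p, 1−p}, since tr H = rank P − pd.

**4.1 Two classical tools.** The first is Kashin's theorem [15]. There is an absolute κ > 0 such that, for every n, some list 𝒦_n of 2n vectors, made of two orthonormal bases of ℝⁿ, satisfies

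$$\frac1{2n}\sum_{y\in\mathcal K_n}|\langle y,x\rangle|\ge\frac{\kappa|x|}{\sqrt n}\qquad(x\in\mathbb R^n).\tag{8}$$

The second is the ε-net theorem [16, 17]. We apply it to the sets {u ∈ S^{n−1} : uᵀHu < 0}, with H symmetric. They are defined by a linear space of functions of dimension at most n², so their VC dimension is at most n². For 0 < ε ≤ 1/2, the theorem provides O(n²ε⁻¹ log(1/ε)) unit vectors that meet every such set of normalized surface measure at least ε.

LEMMA 4.1. *There is an absolute Γ ≥ 2 such that, for all integers n, q ≥ 1, some set Y_{n,q} of at most Γ^q n² unit vectors in ℝⁿ has the following property. If H ≠ 0 is symmetric and yᵀHy ≥ 0 on Y_{n,q}, then*

$$\operatorname{tr}H\ge\frac{\sqrt j}{16}\|H\|_F,\qquad j=\min\Big\{q,\ \Big\lfloor\frac{\|H\|_F^2}{\|H\|^2}\Big\rfloor\Big\}\ge1 .$$

*Proof.* Take an ε-net with ε = 256^{−q}. It suffices to show that if tr H < √j‖H‖_F/16, then {u : uᵀHu < 0} has measure at least 256^{−j}.

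Let h₁,…,h_n be the eigenvalues of H, and put b = ‖H‖_F²/j. Each h_i² is at most b. Go through the eigenvalues in order of decreasing absolute value, closing a group as soon as its sum of squares reaches b/2. Each closed group has sum of squares at most b, so j groups can be formed. Add the remaining eigenvalues to the last group.

Let γ_i be independent standard Gaussian variables. For one group put ξ = Σ h_i(γ_i² − 1). Then

$$\mathbb E\xi=0,\qquad\sigma^2:=\mathbb E\xi^2=2\sum h_i^2\ge b,\qquad\mathbb E\xi^4\le15\sigma^4.$$

Hölder's inequality gives E|ξ| ≥ σ/4, so the negative part of ξ has mean at least σ/8. By the Paley–Zygmund inequality, ξ ≤ −σ/16 with probability at least 1/256.

The groups are independent. So with probability at least 256^{−j},

$$\sum_{i=1}^nh_i\gamma_i^2\le\operatorname{tr}H-\frac{j\sqrt b}{16}<0.$$

The direction of a standard Gaussian vector is uniform on the sphere, which proves the claim. ∎

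**4.2 The construction.** The sets of Lemma 4.1 suffice when N is at least a large multiple of d². With fewer vectors, we test only about N/d rows of H.

*Proof of Proposition 4.1.* Put C₀ = 2Γ + 9.

Suppose first that N ≥ Γd². Take U = Y_{d,q} with q = ⌊log(N/d²)/log Γ⌋. Then |U| ≤ N and q ≥ θ²/(4d log Γ). Also ‖H‖_F² ≥ δ²d and ⌊‖H‖_F²/‖H‖²⌋ ≥ δ²d/2. Lemma 4.1 gives

$$\operatorname{tr}H\ge\frac{\delta}{16}\sqrt{d\min\{q,\delta^2d/2\}},$$

which implies the required bound.

Now suppose that C₀d ≤ N < Γd². Put t = ⌊N/(C₀d)⌋ and n = d − t, so that 1 ≤ t ≤ d/2. In ℝ^t ⊕ ℝⁿ, let U consist of three families:

1. the vectors (y,0) with y ∈ Y_{t,1};
2. the vectors (0,e_j), 1 ≤ j ≤ n;
3. the vectors (√(t/d) y, ±√(n/d) y′) with y ∈ 𝒦_t and y′ ∈ 𝒦_n.

These are unit vectors, and there are at most Γt² + n + 8tn ≤ N of them. Write

$$H=\begin{pmatrix}H_1&Q\\Q^T&H_2\end{pmatrix}.$$

The first family gives tr H₁ ≥ ‖H₁‖_F/16, and the second gives tr H₂ ≥ 0. Thus

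$$\operatorname{tr}H\ge\|H_1\|_F/16.\tag{9}$$

The two signs in the third family give

$$t\,y^TH_1y+n\,y'^TH_2y'\ge2\sqrt{tn}\,|y^TQy'|.$$

Average over y and y′. The left side becomes tr H, because both lists are made of orthonormal bases. On the right side we use (8), then Minkowski's inequality, then (8) again:

$$\mathbb E_{y,y'}|y^TQy'|\ge\frac\kappa{\sqrt n}\,\mathbb E_y|Q^Ty|
\ge\frac\kappa{\sqrt n}\Big(\sum_j\big(\mathbb E_y|\langle y,Qe_j\rangle|\big)^2\Big)^{1/2}\ge\frac{\kappa^2\|Q\|_F}{\sqrt{tn}}.$$

Hence

$$\operatorname{tr}H\ge2\kappa^2\|Q\|_F.\tag{10}$$

Every row of H has length at least δ, so ‖H₁‖_F² + ‖Q‖_F² ≥ δ²t. By (9) and (10), tr H is at least an absolute positive multiple of δ√t. Finally, t ≥ N/(2C₀d) ≥ θ²/(2C₀). ∎

**4.3 Kolmogorov widths.** Let d_k(U) be the minimum, over subspaces V of dimension k, of max_{u∈U} dist(u,V). For an orthonormal basis it is classical that d_k(U)² = 1 − k/d [5]. The two preceding propositions determine how far a larger set can exceed this value.

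COROLLARY 4.1. *Fix δ ∈ (0,1/2]. If N ≥ C₀d and δd ≤ k ≤ (1−δ)d, then*

$$\sup_{U\subset S^{d-1},\ |U|\le N}d_k(U)^2=1-\frac kd+\Theta\bigg(\min\Big\{1,\sqrt{\frac{\log(1+N/d^2)}d}\Big\}\bigg),$$

*with constants depending only on δ.*

*Proof.* We have dist(u,V)² = 1 − uᵀP_V u. The upper bound follows from Proposition 3.1 and d_k(U) ≤ 1.

For the lower bound, take U from Proposition 4.1, and put

$$a=\min\{\delta/2,\ c_0\delta^2/8\},\qquad p=\frac kd-\frac{a\min\{\theta,d\}}d.$$

If P has rank k, the eigenvalues of P − pI have absolute values in [δ/2,1]. Its trace is a·min{θ,d}, which is less than c₀(δ/2)² min{θ,d}. So some u ∈ U has uᵀPu < p. ∎

## 5 Conclusions and Remarks

For every fixed cone angle and all N ≥ C₀d, we have determined the largest conical dimension of N vectors in ℝ^d up to a constant factor in the second term. For the right cone of [1] on a flat manifold, linearly many neighbors give at most d/2 + O(1), and quadratically many give at most d/2 + O(√d). Any fixed fraction of d above one half requires exponentially many. Curvature raises the coefficient 1/2 to the value in Proposition 2.1, which a product of circles attains.

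These statements concern the conical dimension as defined in [1], and not the pairwise-angle procedure used there to approximate it. The constants have not been optimized, and the proof of Proposition 3.1 establishes existence without a bound on running time. We have not determined the second term when k/d tends to 0 or 1, nor a matching second term for manifolds of prescribed finite radius.
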